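\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbf e}

\title{Uniform estimates for the quantized tensor train ranks for solutions\\ of Smoluchowski equations with analytic kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the quantized tensor train (QTT) ranks of the solutions of the discrete Smoluchowski equations. The kernel may be any symmetric function that has scale-invariant analytic bounds on its derivatives and is comparable to $x^\mu y^\nu+x^\nu y^\mu$, where $\nu\le\mu$, $0\le\mu<1$ and $\mu+\nu<1$. For $\mu-\nu<1$ we treat aggregation with a sustained monomer source, and steady states with a source or collisional shattering. For $\nu<0$ we treat source-free aggregation with monomers present initially. Initial data are finitely supported. In these three cases all finite differences of the solution obey the same estimates as those of a power function with an exponential cutoff. Consequently, the ranks needed for accuracy $\varepsilon$ are at most $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$, uniformly in time, in the number of equations and in the shattering rate. For entrywise accuracy relative to the power law, an example shows that this bound is sharp, including the leading constant.
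\end{abstract}

\section{Introduction}

Aggregation spreads particle sizes over many orders of magnitude, and its kinetic description needs one equation for each size. We study the concentrations $c_k(t)\ge0$ governed by
\begin{equation}\label{eq:smol}
\dot c_k=\frac12\sum_{i+j=k}K(i,j)c_ic_j-(1+\theta)c_k\sum_{j=1}^NK(k,j)c_j+J(t)\delta_{k1},\qquad 1\le k\le N\le\infty .
\end{equation}
Here $K$ is the aggregation kernel, $J$ is the input of monomers and $\theta$ is the relative rate of shattering collisions. Closed formulas exist for very few kernels. In particular, none is known for the Brownian kernel $(x/y)^{1/3}+(y/x)^{1/3}+2$ or for the ballistic kernel $(x^{1/3}+y^{1/3})^2(1/x+1/y)^{1/2}$, see the review \cite{review}. So one has to store and compute very long vectors.

The quantized tensor train (QTT) format \cite{Ose09,Kho11} reshapes a vector of length $2^d$ into a $2\times\dots\times2$ tensor and writes it as a tensor train \cite{Ose11},
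$$T(i_1,\dots,i_d)=G_1(i_1)G_2(i_2)\cdots G_d(i_d),$$
with matrices $G_l(i_l)$ of size $r_{l-1}\times r_l$ and $r_0=r_d=1$. The storage is $O(dr^2)$, where $r$ is the largest of the ranks $r_l$. Timokhin \cite{Tim} solved stationary equations of Smoluchowski type in this format for $d$ up to $40$ and observed small ranks. To explain this, Matveev and Smirnov \cite{MS} proved the bound $O(d(\ln d+\ln(1/\varepsilon)))$ for the functions $k^{-\alpha}e^{-\beta k}$, $\alpha>1$, which describe the expected asymptotics of the solutions. Rank bounds for functions of known smoothness also follow from piecewise polynomial approximation \cite{Gra,MRS,Lin}.

These results do not estimate the ranks of a solution of \eqref{eq:smol}. A solution is not a power function, and at high accuracy its ranks depend on all corrections to the asymptotics. The necessary smoothness is not inherited from the data either: a monodisperse initial state has none, so it must be produced by the collisions. Uniform convergence to smooth profiles is known for the solvable kernels \cite{MP}, and convergence of derivatives for the constant kernel with regular data \cite{CMM}. Self-similar profiles of the continuous equation with the kernels $x^\mu y^\nu+x^\nu y^\mu$ are infinitely differentiable for a wide range of exponents \cite{CM}. For general kernels there are moment estimates \cite{EMR} and power-law bounds on averages of steady states \cite{FLNV}. None of these gives the bounds on differences of every order, uniform in time, that a rank estimate needs.

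In this work we prove such bounds for the analytic kernels and the three problems (A), (B), (C) specified at the start of Section~\ref{sec:sol}. All three allow the Brownian kernel, and the source-free problem (B) also allows the ballistic kernel. With $\nabla c_k=c_k-c_{k-1}$, Theorem~\ref{th:smooth} gives
$$|\nabla^nc_k(t)|\le B^{n+1}\,n!\,k^{-\alpha-n}e^{-k/(Bs)},\qquad n=0,1,2,\dots,$$
where $s$ is the characteristic size, $\alpha$ is an explicit exponent and $B$ does not depend on $t$, $N$ or $\theta$. Theorem~\ref{th:rank} derives the rank bound $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ from it. The proofs need no explicit formula, no separability of the kernel and no convergence to a steady or self-similar state.

\section{Estimates for the solutions}\label{sec:sol}

We fix exponents with $\nu\le\mu$, $0\le\mu<1$ and $\lambda=\mu+\nu<1$. The kernel is a smooth symmetric function on $[1,\infty)^2$ such that, for all $p,q\ge0$,
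\begin{equation}\label{eq:K}
C_0^{-1}\le\frac{K(x,y)}{x^\mu y^\nu+x^\nu y^\mu}\le C_0,\qquad
|\partial_x^p\partial_y^qK(x,y)|\le C_0^{p+q}\,p!\,q!\,x^{-p}y^{-q}K(x,y).
\end{equation}
By Cauchy's estimates, this holds for the Brownian kernel with $(\mu,\nu)=(1/3,-1/3)$ and for the ballistic kernel with $(\mu,\nu)=(2/3,-1/2)$. A solution is a nonnegative sequence of $C^1$ functions satisfying \eqref{eq:smol} with convergent series. We extend it by zero outside $[1,N]$ and consider three problems.
\begin{itemize}
\item[(A)] \emph{Aggregation with a source.} Here $\mu-\nu<1$, $\theta=0$, $N\le\infty$, the function $J$ is continuous and lies between two positive constants, and $c(0)$ is finitely supported.
\item[(B)] \emph{Source-free aggregation.} Here $\nu<0$, $\theta=0$, $J=0$, $N=\infty$, and $c(0)$ is finitely supported with $c_1(0)>0$ and $\sum kc_k(0)=1$.
\item[(C)] \emph{Steady states.} Here $\mu-\nu<1$, $0\le\theta\le1$, $N\le\infty$, $J=1$, and $c$ does not depend on time.
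\end{itemize}
Every nonzero steady state of the closed aggregation-shattering model of \cite{osc,shat} with such $K$ and $\theta$ is a multiple of a solution of (C). Indeed, its equations for $k\ge2$ are those of \eqref{eq:smol}, the equation for $k=1$ can be used to define $J>0$, and $c/\sqrt J$ solves (C).

Put $\gamma=(1-\lambda)/2$ and $\kappa=\mu+\gamma=1-\nu-\gamma$. In (A) and (C) we have $1/2\le\kappa<1$. The characteristic size $s\ge1$ and the power function $P$ are defined as follows, with $s=\infty$ in (C) when $\theta=0$.
$$
\begin{array}{c|ccc}
 &\text{(A)}&\text{(B)}&\text{(C)}\\\hline
s&(1+t)^{1/\gamma}&(1+t)^{1/(1-\lambda)}&\theta^{-1/\kappa}\\
P(x)&x^{-(3+\lambda)/2}&(x+s)^{-2}&x^{-(3+\lambda)/2}
\end{array}
$$
In the proofs we use the weight $E(x)=P(x)=x^{\gamma-2}$ in (A) and (C), and
$$E(x)=x^{-2}\min\{1,\,x/(x_0s)\}^{2-\nu}$$
in (B). The constant $x_0\in(0,1)$ will be chosen using only statement 3 of Proposition~\ref{pr:apriori}.

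Constants, including those in $\lesssim$ and $\asymp$, may depend on $\mu,\nu,C_0$, the initial data and the bounds on $J$. They never depend on $t$, $N$, $\theta$ or the order of a difference. Note that $E\lesssim P$, and that $\ln K$ and $\ln E$ are Lipschitz functions of the logarithms of the sizes. We write $a(x)=\sum_jK(x,j)c_j$ and $M_p=\sum_jj^pc_j$. For $\chi$ with finite support in $[1,N]$,
\begin{equation}\label{eq:weak}
\frac d{dt}\sum_kk\chi(k)c_k=J\chi(1)+\sum_{i,j}iK(i,j)c_ic_j\bigl(\chi(i+j)-(1+\theta)\chi(i)\bigr).
\end{equation}

We first bound averages of the solution, by arguments in the spirit of \cite{EMR,FLNV}. We then show that its rapid oscillations are small in $\ell^1$. Finally, a maximum principle turns this into pointwise bounds for differences of all orders.

\begin{proposition}\label{pr:apriori}
There are constants $\beta\in(0,1)$ and $R\ge2$ such that the following statements hold with $\zeta=\beta/s$.
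\begin{enumerate}
\item In all three cases, $\sum_{y\le j<2y}c_j\lesssim yE(y)e^{-4\zeta y}$ for $y\ge1$.
\item In (A) and (C), $\sum_{y\le j\le Ry}c_j\gtrsim y^{\gamma-1}$ for $1\le y\le\min(s,N)/R$, and $c_1\gtrsim1$. In (A) the last bound is for $t\ge1$, and $s(t)\ge R$ implies $t\ge1$.
\item In (B), $M_1=1$, $M_p\le C_ps^{p-1}$ for every real $p$, and $\sum_{s/R\le j\le Rs}jc_j\ge1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Upper bounds in (A) and (C).} Let $m(y)=\sum_{k\le y}kc_k$. Two clusters from $(y/2,y]$ merge into a cluster larger than $y$. Hence, for integer $y\le N$,
$$\dot m(y)\le J-C^{-1}y^{\lambda-1}\bigl(m(y)-m(y/2)\bigr)^2 .$$
For a large constant $A$, the right side is negative whenever $m(y)\ge Ay^\gamma$ and $m(y/2)\le A(y/2)^\gamma$. Induction on $y$ gives $m(y)\le Ay^\gamma$. Therefore
\begin{equation}\label{eq:blocks}
\sum_{y\le j<2y}j^\nu c_j\lesssim y^{-\kappa},\qquad\sum_{y\le j<2y}j^\mu c_j\lesssim y^{\kappa-1}.
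\end{equation}
Since $0<\kappa<1$, summation over dyadic blocks yields, for $x,y\ge1$,
\begin{equation}\label{eq:rate}
a(x)\lesssim x^\mu,\qquad\sum_jK(x,j)c_j\min(1,j/y)\lesssim y^{-\gamma}\bigl((x/y)^\mu+(x/y)^\nu\bigr).
\end{equation}

\emph{Lower bounds in (A) and (C).} The bound on $c_1$ follows from $\dot c_1\ge J-Cc_1$. Let $1\le y\le\min(s,N/(A+1))$, where $A$ is a new large constant. Take $\chi(k)=(e^{-k/y}-e^{-N/y})_+$ and $u=\sum k\chi(k)c_k$. Formula \eqref{eq:weak} extends to this $\chi$ by \eqref{eq:blocks}. Since $\theta\le y^{-\kappa}$, estimate \eqref{eq:rate} gives
$$\dot u\ge C^{-1}-Cy^{-\gamma}\sum_iic_ie^{-i/y}\bigl((i/y)^\mu+(i/y)^\nu\bigr).$$
A block $i\asymp ry$ contributes $O(e^{-r/2}(r^\kappa+r^{1-\kappa}))$ to the negative term. So the sizes outside $[y/A,Ay]$ cancel at most half of the positive term. Inside this interval $\chi\gtrsim1$, and thus $\dot u\ge C^{-1}-Cy^{-\gamma}u$. It follows that $u\gtrsim y^\gamma$ in (C). The same holds in (A) for $t\ge1$, because $y^\gamma\le1+t$. By the bound on $m$, half of $u$ comes from sizes comparable to $y$. This proves statement 2.

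\emph{Lower moments in (B).} Since $K\lesssim x+y$, truncation and Gronwall's inequality show that all moments are finite on bounded time intervals. So \eqref{eq:weak} holds for power functions $\chi$, and $M_1=1$. For $p<1$, half of $M_p$ is carried by sizes not exceeding $y_p=(M_p/2)^{-1/(1-p)}$. If $\lambda\le p<1$, then
$$-\dot M_p\gtrsim\sum_{j\le i\le y_p}i^\mu j^{\nu+p}c_ic_j\gtrsim y_p^{\lambda-p}M_p^2\asymp M_p^{1+(1-\lambda)/(1-p)} .$$
Hence $M_p\lesssim s^{p-1}$ for these $p$, which include $p=1+\nu$.

\emph{The tail in (A) and (B).} Let $z=b/s$ with $0<b\le1$, and let $Y_p=\sum_{k\le L}k^{1+p}e^{zk}c_k$ for a finite $L\le N$. From \eqref{eq:weak} and $e^{zj}-1\le zje^{zj}$ we get
$$\dot Y_0\le Je^z+\dot zY_1+CzY_\mu Y_\nu .$$
Put $\bar m=1+t$ in (A) and $\bar m=1$ in (B). Then $s^{1-\lambda}=(1+t)\bar m$, $M_1\lesssim\bar m$ and $\sum_{k\le s}k^{1+\nu}c_k\lesssim s^\nu\bar m$. If $\nu\ge0$, H\"older's inequality gives $zY_\mu Y_\nu\le z^{1-\lambda}Y_0(Y_0+zY_1)$. If $\nu<0$, we use $z^\mu Y_\mu\le Y_0+zY_1$ and $Y_\nu\lesssim s^\nu(\bar m+Y_0)$. In either case $u=Y_0/\bar m$ and $v=zY_1/\bar m$ satisfy
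$$(1+t)\dot u\le C-v/C+Cb^{1-\max(\mu,\lambda)}(1+u)(u+v),\qquad u\le v+C.$$
Choose $A>u(0)$ large and then $b$ small. Then $\dot u<0$ whenever $u=A$, so $Y_0\le A\bar m$ for all $t$ and $L$.

\emph{The tail in (C).} Let $\theta>0$ and keep the same notation. Since $a(i)\ge K(i,1)c_1\gtrsim i^\mu$, formula \eqref{eq:weak} gives $\theta Y_\mu\lesssim1+zY_\mu Y_\nu$. Also $Y_\nu\lesssim s^{1-\kappa}+s^{\nu-\mu}Y_\mu$. So $u=\theta Y_\mu$ satisfies $u\le C+Cbu(1+u)$ for all $b\in[0,1]$. By continuity in $b$, we have $u\le2C$ for small $b$, uniformly in $L$ and $\theta$.

With $\beta=b/4$, the tail estimates give statement 1 for $y\ge s$. For $y\le s$ in (A) and (C), it follows from the bound on $m$.

\emph{The remaining moments in (B).} The tail estimate gives $M_p\lesssim s^{p-1}$ for $p\ge1$. The bounds on $M_{1+\nu}$ and $M_2$ then place half of the mass in $[s/R,Rs]$. Thus $M_\mu\gtrsim s^{\mu-1}$, and for $p\le0$
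$$-\dot M_p\gtrsim M_\mu M_{p+\nu}\gtrsim s^{\mu-1}y_p^\nu M_p .$$
If $M_p=As^{p-1}$, the right side is comparable to $A^{|\nu|/(1-p)}M_p/(1+t)$. For large $A$ this prevents $M_p$ from crossing $As^{p-1}$. Interpolation completes statement 3. The bound on $M_{\nu-1}$ gives statement 1 for $y\le s$.
\end{proof}

Oscillations of period about $h$ are damped if two clusters whose sizes differ by about $h$ are both likely collision partners. The next proposition provides such pairs in (B), where clusters of size $h\ll s$ have almost disappeared. The device resembles the extraction of a Bernoulli part in local limit theorems \cite{McD}. We denote by $\e_l$ the unit sequence at $l$.

\begin{proposition}\label{pr:pairs}
In case (B), let $f_k=kc_k$. There is a constant $R'$ with the following property. If $h\ge1$ and $s(t)\ge R'h$, there are weights $w_{lj}\ge0$, supported on $h/R'\le j\le h$, such that
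$$f(t)\ge\sum_{l,j}w_{lj}(\e_l+\e_{l+j}),\qquad\sum_{l,j}w_{lj}\gtrsim1 .$$
\end{proposition}

\begin{proof}
Consider the Markov chain $X_t$ with initial law $f(0)$ which jumps from $x$ to $x+j$ at rate $K(x,j)c_j(t)$, as in \cite{DFT}. Its forward equations are triangular and $f$ solves them. So $f(t)$ is its law, and the chain does not explode.

We first find pairs at an earlier time. For large $h$, choose $t_1$ so that $s_1=s(t_1)$ is a small fixed multiple of $h$, and let $1+t_2=2(1+t_1)$. By Proposition~\ref{pr:apriori}, an interval $I=[h/R',h]$ carries half of the mass throughout $[t_1,t_2]$. For bounded $h$, take $t_1=0$, $t_2=1$ and $I=\{1\}$, and note that $c_1\gtrsim1$ on $[0,1]$. In both cases $I$ consists of sizes comparable to $s_1$, and the numbers $q_j=s_1^\lambda\int_{t_1}^{t_2}c_j\,dt$ satisfy $\sum_{j\in I}q_j\asymp1$. Moreover, $\int_{t_1}^{t_2}a(x)\,dt\lesssim1$ for $x\asymp s_1$. The paths with no jump and with one jump therefore give
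$$f(t_2)\gtrsim\sum_{x\in I}f_x(t_1)\Bigl(\e_x+\sum_{j\in I}q_j\e_{x+j}\Bigr).$$
So $f(t_2)\ge\sum_{x,j\in I}v_{xj}(\e_x+\e_{x+j})$ with $v_{xj}=C^{-1}f_x(t_1)q_j$ and $\sum v_{xj}\gtrsim1$.

Next we show that a fixed part of these pairs survives forever. Let $p_x$ be the law at time $t\ge t_2$ of the chain started from $x$ at time $t_2$, and put $Z(x)=\mathbb E_x\int_{t_2}^\infty a(X_u)X_u^{-1}du$. By the moment bounds,
\begin{equation}\label{eq:Z}
\sum_xf_x(t_2)Z(x)=\int_{t_2}^\infty\sum_ka(k)c_k\,du\lesssim\int_{t_2}^\infty s^{\lambda-2}du\lesssim1/s_1 .
\end{equation}
For $x,j\in I$, compare the path $X+j$, where $X$ starts from $x$, with the chain started from $x+j$. The relative entropy of the first law with respect to the second is
$$\mathbb E_x\int_{t_2}^t\sum_lc_l\bigl(K\ln(K/K')-K+K'\bigr)du,\qquad K=K(X_u,l),\quad K'=K(X_u+j,l).$$
This is at most $CjZ(x)$, because $|\ln(K/K')|\lesssim j/X_u\lesssim1$. Two probability laws with relative entropy $D$ have a common part of mass at least $e^{-D}/2$ (the Bretagnolle--Huber inequality \cite[Lemma~2.6]{Tsy}). Hence
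$$\sum_l\min\{p_x(l),p_{x+j}(l+j)\}\ge\tfrac12e^{-Cs_1Z(x)} .$$
Put $w_{lj}=\sum_xv_{xj}\min\{p_x(l),p_{x+j}(l+j)\}$. The first claim follows from the Markov property. The second follows from Jensen's inequality, \eqref{eq:Z} and $\sum_jv_{xj}\le f_x(t_2)$.
\end{proof}

\begin{proposition}\label{pr:split}
In all three cases, for every $\delta>0$ there is $C_\delta$ such that, for all $t$ and $y\ge1$, one can write $c=c'+c''$ on $I=[y,2y)\cap[1,N/2]$ with the following properties.
\begin{enumerate}
\item The maximum of $|c'|$ and the total variation of $c'$ on $I$ are at most $C_\delta E(y)$, and $c'=0$ if $y>C_\delta s$.
\item $\sum_{j\in I}|c''_j|e^{\zeta j}\le\delta yE(y)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (B) let $f_k=kc_k$. In (A) and (C) let $f_k=kc_k\min\{1,(2-2k/X)_+\}$ with $X=\min(4y,N)$. In all cases $f_k=kc_k$ on $I$. If $\tau_j$ denotes the right shift by $j$ on $\ell^1(\mathbb Z)$, then
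$$\dot f=\sum_jc_j(\tau_j-1)\bigl(K(\cdot,j)f\bigr)+r .$$
In (B) we have $r=0$. In (A) and (C), \eqref{eq:rate} and Proposition~\ref{pr:apriori} give
$$\|r\|_1\le J+\sum_{i\le X}ic_i\sum_jK(i,j)c_j\min(1,2j/X)+\theta\sum_iic_ia(i)\lesssim1 .$$

Fix a small $\sigma>0$. We call $\varphi$ a filter of scale $h\ge1$ if its Fourier series is supported in an arc $|\omega-\xi|\le\sigma|\xi|$ with $|\xi|=\pi/h$, and
$$|\varphi_k|+h|\nabla\varphi_k|\le C_ph^{-1}(1+|k|/h)^{-p}\quad\text{for every }p .$$
We claim that, for some $\epsilon_0>0$, the sequence $g=\varphi*f$ satisfies
\begin{equation}\label{eq:band}
\|g\|_1\lesssim h^\gamma\ \text{ in (A) and (C)},\qquad\|g\|_1\lesssim(h/s)^{\epsilon_0}\ \text{ in (B)}.
\end{equation}

\emph{The equation for $g$.} Put $\widetilde K(k,j)=K(\max(k,h),j)$ for $k\in\mathbb Z$, and $\psi_{ij}(k)=\varphi_{k-i}(K(i,j)-\widetilde K(k,j))$. Then
\begin{equation}\label{eq:g}
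\dot g=\sum_jc_j(\tau_j-1)\bigl(\widetilde K(\cdot,j)g\bigr)+\tilde r,\qquad\tilde r=\varphi*r+\sum_{i,j}f_ic_j(\tau_j-1)\psi_{ij}.
\end{equation}
The bound $|\partial_xK|\lesssim K/x$ and the decay of $\varphi$ give
$$\|\psi_{ij}\|_1+h\|\nabla\psi_{ij}\|_1\lesssim\min(1,h/i)\bigl(K(i,j)+\widetilde K(i,j)\bigr).$$
Consequently
$$\|\tilde r\|_1\lesssim\|r\|_1+\sum_{i,j}\min(i,h)\min(1,j/h)\bigl(K(i,j)+\widetilde K(i,j)\bigr)c_ic_j .$$
In (A) and (C) this is $O(1)$ by \eqref{eq:blocks} and \eqref{eq:rate}. In (B), for $h\le s$, it is at most $Ch(M_\mu+h^\mu M_0)M_\nu\lesssim h/(s(1+t))$.

\emph{Damping.} The sequence $u_k=e^{-\mathrm i\xi k}g_k$ has its spectrum in $[-\sigma|\xi|,\sigma|\xi|]$. By Bernstein's inequality, $\|\nabla u\|_1\le C\sigma h^{-1}\|u\|_1$ with an absolute constant. So, for $h/\max(R,R')\le j\le h$ and small $\sigma$,
$$\|(1+\tau_j)g\|_1\le\bigl(|1+e^{\mathrm ij\xi}|+C\sigma\bigr)\|g\|_1\le(2-C^{-1})\|g\|_1 .$$
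Suppose that, for every $k$, the jump rates $(\widetilde K(k,l)c_l)_{l\ge1}$ dominate one and the same sequence $\sum w_{lj}(\e_l+\e_{l+j})$, with $j$ in this range. Terms with $l=0$ are allowed, and no condition is needed at the index $0$, since $\tau_0-1=0$. The operator in \eqref{eq:g} is then the sum of $\sum w_{lj}(\tau_l(1+\tau_j)-2)$ and a jump operator with nonnegative rates. The latter is dissipative in $\ell^1$. Thus the right derivative of the norm satisfies
\begin{equation}\label{eq:damp}
\frac d{dt}\|g\|_1\le-C^{-1}\Bigl(\sum w_{lj}\Bigr)\|g\|_1+\|\tilde r\|_1 .
\end{equation}

In (A) and (C), suppose first that $s\ge\max(h,R)$ and $N\ge h$. Since $\mu\ge0$, we may take $w_{0j}=C^{-1}h^\lambda c_j$ for $h/R\le j\le h$. By Proposition~\ref{pr:apriori}, $\sum w_{0j}\gtrsim h^{-\gamma}$; for $h<R$ this uses $c_1\gtrsim1$. If one of the two conditions fails, then $\|g\|_1\lesssim\|f\|_1\lesssim\min(s,N)^\gamma\lesssim h^\gamma$. Together with \eqref{eq:damp}, this proves the first part of \eqref{eq:band}.

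In (B) we have $\widetilde K(k,l)c_l\gtrsim l^{\lambda-1}f_l$ for all $k$, because $\nu<0\le\mu$. Take the pairs from Proposition~\ref{pr:pairs} and discard those with $l+j>As$. This loses weight at most $M_2/(As)\lesssim1/A$. For large $A$, the remaining weights multiplied by $C^{-1}s^{\lambda-1}$ are admissible in \eqref{eq:damp}. Hence
$$(1+t)\frac d{dt}\|g\|_1\le-C^{-1}\|g\|_1+Ch/s\qquad\text{for }s\ge R'h .$$
Since $\|g\|_1\lesssim1$ at all times, integration gives the second part of \eqref{eq:band}.

\emph{The splitting.} If $y/s$ is large in terms of $\delta$, take $c'=0$ and use statement 1 of Proposition~\ref{pr:apriori}. In (B), do the same if $y/s$ is small, using the bound on $M_{\nu-2}$. In the remaining range $e^{\zeta j}\le C_\delta$ on $I$. Let $H=\delta'y$, where $\delta'$ is small in terms of $\delta$. If $H<1$, take $c'=c$.

Otherwise, take a smooth dyadic partition of unity on the circle and cut each dyadic piece into $O(1/\sigma)$ parts. This gives $\e_0=\rho+\sum\varphi$, where $\|\nabla\rho\|_1\lesssim1/H$ and the $\varphi$ are filters of scales $h\lesssim H$, boundedly many in each dyadic range. By \eqref{eq:band}, $\|f-\rho*f\|_1$ is $O(H^\gamma)$ in (A) and (C), and $O((H/s)^{\epsilon_0})$ in (B). Also $\|\nabla\rho*f\|_1\lesssim\|f\|_1/H\le C_\delta yE(y)$. So $c'_j=j^{-1}\operatorname{Re}(\rho*f)_j$ has both properties.
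\end{proof}

We now pass to pointwise bounds. Define
$$\Phi_n(x)=\max_{w\ge\zeta}w^ne^{-wx},\qquad W_n=E\,\Phi_n .$$
The maximum is attained at $w=\max(n/x,\zeta)$, and $\Phi_n$ does not decrease in time. Increasing the maximizer for $\Phi_{n-p}$ by $p/x$ shows that
\begin{equation}\label{eq:Phi}
\max(n/x,\zeta)^p\,\Phi_{n-p}(x)\le e^p\,\Phi_n(x),\qquad0\le p\le n .
\end{equation}
Let $D_n\in[1,\infty]$ be the least number such that $|\nabla^nc_k|\le D_nW_n(k)$ for all $t$ and $1\le k\le N$.

\begin{proposition}\label{pr:rec}
The following statements hold in all three cases.
\begin{enumerate}
\item $D_0\lesssim1$ and $D_1\lesssim1$.
\item For $n\ge2$ we have $D_n\lesssim\Sigma_n$, where $\Sigma_n=\sum C^{\,n-u-v}D_uD_v$ and the sum is over $0\le u,v\le n-1$ with $u+v\le n$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $n$, with $\Sigma_0=1$ and $\Sigma_1=CD_0^2$. Put $g=\nabla^nc$ and
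$$z=\max(n/k,\,1/k,\,\zeta),\qquad\ell=\lfloor\eta/z\rfloor ,$$
where the small constant $\eta\le\beta/(2R)$ is chosen below. Dependence on $\eta$ is indicated until then.

\emph{Step 1: the region $z\ge\eta/8$.} Proposition~\ref{pr:apriori} gives $c_j\lesssim jE(j)e^{-4\zeta j}$, and hence $|g_k|\le C^{n+1}kE(k)e^{-4\zeta k}$. In this region $k\le C_\eta(n+1+\zeta k)$ and $\Phi_n(k)\ge(\eta/8)^ne^{-n-1-\zeta k}$. Therefore $|g_k|\le C_\eta^{n+1}W_n(k)$. In (A) and (B) the region contains every $k$ at $t=0$.

\emph{Step 2: the loss rate.} From now on $z<\eta/8$, so $8\le\ell\le\min(k,s)/(2R)$. Put
$$\Lambda(x)=(1+\theta)a(x)-\sum_{j\le\ell}K(x,j)c_j,\qquad\Lambda_*=\Lambda(k-n)\asymp\Lambda(k).$$
The function $\Lambda$ is a nonnegative combination of the functions $K(\cdot,j)$, so it inherits the derivative bounds \eqref{eq:K}. With constants independent of $\eta$, we have
\begin{equation}\label{eq:loss}
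\sum_{j\le k}K(k,j)\bigl(c_j+E(j)\bigr)\min(1,j/\ell)\lesssim\Lambda_*,\qquad\partial_t^-E(k)\ge-\tfrac12\Lambda_*E(k).
\end{equation}
Indeed, in (A) and (C) the sum is $O(k^\mu\ell^{-\kappa})$, the sizes in $[2\ell,2R\ell]$ give $\Lambda_*\gtrsim k^\mu\ell^{-\kappa}$, and $E$ does not depend on time. In (B) the sum is $O(k^\mu s^{\nu-1})$, and the sizes in $[s/R,Rs]$ give $\Lambda_*\gtrsim k^\mu s^{\nu-1}+k^\nu s^{\mu-1}$. There $E(k)$ changes only while $k\le x_0s$, at a relative rate $O(1/(1+t))$. In that range $\Lambda_*\gtrsim x_0^\nu/(1+t)$. These last two constants do not involve $x_0$, and we fix $x_0$ so small that \eqref{eq:loss} holds.

\emph{Step 3: a contact point.} Suppose that the bound $|g_k|\le DW_n(k)$ fails for some $D$ larger than the constant of Step 1. Take the least $k$ for which it fails. In (A) and (B) take the first time of equality for this $k$. In (C) increase $D$ until equality holds. Write $W=W_n(k)$. At this point $z<\eta/8$, and for one choice of sign
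\begin{equation}\label{eq:contact}
|g_x|\le DW_n(x)\quad(1\le x\le k),\qquad\pm g_k=DW,\qquad\pm\dot g_k\ge-\tfrac12\Lambda_*DW .
\end{equation}
It suffices to deduce $D\lesssim\Sigma_n$ from this.

Let $F(i,j)=K(i,j)c_ic_j$, extended by zero, and let $\nabla_1,\nabla_2$ act on its two arguments. The source does not enter the equation for $g_k$, since $k-n\ge2$. Keeping $\ell$ fixed, we write
\begin{equation}\label{eq:dec}
\dot g_k=-\nabla^n(\Lambda c)_k+S+L,
\end{equation}
$$S=\sum_{j\le\ell}\bigl(\nabla_1^nF(k-j,j)-\nabla_1^nF(k,j)\bigr),\qquad L=\frac12\sum_j\nabla_1^nF(k-j,j)-\sum_{j\le\ell}\nabla_1^nF(k-j,j).$$
We use the Leibniz rule in the form
\begin{equation}\label{eq:leib}
\nabla^n(Vc)_x=\sum_{p=0}^n\binom np(\nabla^pV)(x-n+p)\,\nabla^{n-p}c_x .
\end{equation}
Let $V$ be $\Lambda$ or $K(\cdot,j)$, and let $k-\ell\le x\le k$. By \eqref{eq:K}, the coefficient of $\nabla^{n-p}c_x$ is $O((Cz)^pV(k))$, and its difference in $x$ is $O(z(Cz)^pV(k))$. Also $W_u(x)\le(1+Cz(k-x))W_u(k)$ for $u\le n$. Using \eqref{eq:Phi}, we obtain
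\begin{equation}\label{eq:est1}
\nabla^n(\Lambda c)_k=\Lambda_*g_k+O(\Sigma_n\Lambda_*W).
\end{equation}

\emph{Step 4: small partners.} Expand the $j$th term of $S$ by \eqref{eq:leib}. By \eqref{eq:contact}, the part with $p=0$ satisfies the one-sided bound
$$\pm c_j\bigl(K(k-j-n,j)g_{k-j}-K(k-n,j)g_k\bigr)\le CjzK(k,j)c_jDW .$$
The part with $p\ge1$ is a sum of $j$ first differences, so its modulus is at most
$$Cj(Cz)^pK(k,j)c_j\max_{k-\ell\le x\le k}\bigl(|\nabla^{n-p+1}c_x|+z|\nabla^{n-p}c_x|\bigr).$$
A difference of order $n$ occurs here only for $p=1$, and we bound it by \eqref{eq:contact}. Since $jz\le\eta j/\ell$, estimates \eqref{eq:Phi} and \eqref{eq:loss} give
\begin{equation}\label{eq:est2}
\pm S\le C\eta(D+\Sigma_n)\Lambda_*W .
\end{equation}
We now fix $\eta$ so that $C\eta\le1/8$.

\emph{Step 5: large partners, $n\ge2$.} We share the differences between the two partners in proportion to their sizes. Let
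$$G_m=\nabla_1^{n-m}\nabla_2^mF,\qquad U_m=\nabla_1^{n-m}\nabla_2^{m-1}F .$$
Then $(G_{m-1}-G_m)(k-j,j)=U_m(k-j,j-1)-U_m(k-1-j,j)$, which telescopes in $j$. So, for any integers $j_1\le\dots\le j_n$ and $m(j)=\#\{m:j_m<j\}$,
\begin{equation}\label{eq:stair}
\sum_j\nabla_1^nF(k-j,j)=\sum_jG_{m(j)}(k-j,j)+\sum_{m=1}^nU_m(k-1-j_m,j_m).
\end{equation}
Choose $j_1=\ell$, $j_n=k-1-\ell$ and $j_m=\lfloor mk/n\rfloor$ for $1<m<n$. These points are at least $\ell$ apart. By the symmetry of $F$, the terms with $m(j)=0$ and those with $m(j)=n$ each add up to $\sum_{j\le\ell}\nabla_1^nF(k-j,j)$. Thus $2L$ is the sum of the remaining terms.

Each of them has the form $\nabla_1^u\nabla_2^vF(i,j)$ with
$$u,v\le n-1,\qquad i,j\ge\ell,\qquad|u-ni/k|\le2,\qquad|v-nj/k|\le2 .$$
The pair $(u+v,i+j)$ equals $(n,k)$ for the terms $G_m$ and $(n-1,k-1)$ for the terms $U_m$. In particular, $i\ge2u$ and $j\ge2v$. So \eqref{eq:K}, \eqref{eq:Phi} and \eqref{eq:leib} in both variables give
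$$|\nabla_1^u\nabla_2^vF(i,j)|\lesssim K(i,j)W_u(i)W_v(j)\sum_{p\le u,\,q\le v}C^{p+q}D_{u-p}D_{v-q}\lesssim\Sigma_nK(i,j)W_u(i)W_v(j).$$

We claim that $\Phi_v(j)\lesssim z^ve^{-zj}$. For $v=0$ this follows from $(z-\zeta)j\le nj/k\le2$. For $v\ge1$, the maximizer $w=\max(v/j,\zeta)$ lies between $z/3$ and $z+2/\ell$, so $w\asymp z$. The function $w^{nj/k}e^{-wj}$ attains its maximum on $[\zeta,\infty)$ at $z$, and $|v-nj/k|\le2$, so the claim follows. Likewise $\Phi_u(i)\lesssim z^ue^{-zi}$.

With $x=\min(i,j)$, the term is therefore at most $C\Sigma_nWz^{u+v-n}K(k,x)E(x)$. We sum the terms $G_m$ by \eqref{eq:loss}. The terms $U_m$ have the extra factor $1/z\asymp\ell$, but their positions are $\ell$-separated, so \eqref{eq:loss} applies to them as well. We obtain $|L|\lesssim\Sigma_n\Lambda_*W$.

\emph{Step 6: large partners, $n\le1$.} For $n=0$ use the symmetry of $F$, and for $n=1$ use \eqref{eq:stair} with $j_1=\lfloor k/2\rfloor$. In the second case, the term $U_1$ and the terms containing $\nabla_1K$ contribute $O(D_0^2k^{-1}\Lambda_*W_0(k))=O(\Sigma_1\Lambda_*W)$. Apart from these, $L$ is the mean of two sums of the form
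$$\sum_{\ell<j\le j_*}K(k-j-n,j)\,c_j\,g_{k-j},\qquad j_*\le k/2 .$$
Cover the range of summation by the blocks $[y,2y)$ with $y=2^p(\ell+1)\le k/2$. By \eqref{eq:loss},
$$\sum_yK(k,y)\,yE(y)\lesssim\Lambda_*,\qquad\sum_yK(k,y)E(y)\lesssim z\Lambda_* .$$
On each block, split $c_j=c_j'+c_j''$ by Proposition~\ref{pr:split}. For $n\le1$ and $j\le k/2$ we have $|g_{k-j}|\lesssim DWe^{\zeta j}$. So $c''$ contributes at most $C\delta D\Lambda_*W$, and we fix $\delta$ with $C\delta\le1/8$.

If $n=0$, statement 1 of Proposition~\ref{pr:apriori} bounds the contribution of $c'$ by
$$Cz\Lambda_*\sum_{k/2\le i<k}c_i\lesssim zk\,\Lambda_*E(k)e^{-2\zeta k}\lesssim\Lambda_*W .$$
If $n=1$, sum by parts in $j$ on each block. The maximum and the variation of $K(k-j-1,j)c'_j$ are $O(K(k,y)E(y))$, and $\zeta y\lesssim1$ wherever $c'\ne0$. So the contribution is $O(z\Lambda_*D_0W_0(k))=O(\Sigma_1\Lambda_*W)$.

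We have shown that $|L|\le(D/8+C\Sigma_n)\Lambda_*W$ for every $n$. Together with \eqref{eq:dec}, \eqref{eq:est1} and \eqref{eq:est2}, this gives $\pm\dot g_k\le(-3D/4+C\Sigma_n)\Lambda_*W$. Comparison with \eqref{eq:contact} yields $D\le4C\Sigma_n$.
\end{proof}

\begin{theorem}\label{th:smooth}
Let $K$ be a symmetric kernel satisfying \eqref{eq:K} with $\nu\le\mu$, $0\le\mu<1$ and $\mu+\nu<1$. Let $c$ solve problem (A), (B) or (C). Then for all $n\ge0$, $t\ge0$ and $1\le k\le N$,
\begin{equation}\label{eq:main}
|\nabla^nc_k(t)|\le B^{n+1}\,n!\,k^{-n}P(k)\,e^{-k/(Bs)} .
\end{equation}
The constant $B$ depends only on $\mu$, $\nu$, $C_0$, the initial data and the bounds on $J$.
\end{theorem}

\begin{proof}
We show by induction that $D_n\le D_1A^{n-1}n^{-2}$ for $n\ge1$, if $A$ is large. This is clear for $n=1$. For $n\ge2$, group the terms of $\Sigma_n$ by $r=n-u-v$. We use
$$\sum_{u+v=n-r,\ u,v\ge1}(uv)^{-2}\lesssim(n-r)^{-2}\le(r+1)^2n^{-2}\qquad(r<n).$$
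A term with $u=0$ or $v=0$ has $r\ge1$. Hence Proposition~\ref{pr:rec} gives
$$D_n\lesssim A^{n-2}n^{-2}\sum_{r\ge0}(r+2)^2(C/A)^r+C^n,$$
and the induction closes for large $A$. It remains to use $E\lesssim P$ and
$$\Phi_n(k)\le e^{-\zeta k/2}\max_{w\ge0}w^ne^{-wk/2}\le e^{-\zeta k/2}\,n!\,(2/k)^n .\qedhere$$
\end{proof}

\section{Estimates for QTT-ranks}

The QTT-ranks of a vector $(T_1,\dots,T_{2^d})$ are the ranks of its unfolding matrices \cite{Ose11}
$$\bigl(T_{i2^l+j}\bigr)_{0\le i<2^{d-l},\ 1\le j\le2^l},\qquad l=1,\dots,d-1 .$$
Following \cite{Gra,Lin}, we approximate by polynomials on a graded dyadic mesh.

\begin{theorem}\label{th:rank}
Under the assumptions of Theorem~\ref{th:smooth}, there is a function
$$r(\varepsilon)=(1+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)},\qquad\varepsilon\to0,$$
independent of $t$, $d$, $N$ and $\theta$, with the following property. For all $\varepsilon\in(0,1)$, $t\ge0$ and $2^d\le N$, there is a vector $T$ with QTT-ranks at most $r(\varepsilon)$ such that
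\begin{equation}\label{eq:approx}
|c_k(t)-T_k|\le\varepsilon P(k),\qquad1\le k\le2^d .
\end{equation}
\end{theorem}

\begin{proof}
Fix $n\ge3$ and a power of two $m\in[n/\ln n,2n/\ln n)$. Put $T_k=c_k$ for $k\le m$. Split each block $(2^p,2^{p+1}]$ with $2^p\ge m$ into $m$ intervals of length $h=2^p/m$. On each interval let $T$ be the polynomial of degree less than $n$ which interpolates $c$ at the first $n$ points. If $h\le n$, take $T=c$ there. Summing $n$ times and applying \eqref{eq:main}, we bound the error on the interval by
$$\binom hn\max|\nabla^nc|\lesssim(B/m)^nP(k)=e^{-(1+o(1))n\ln n}P(k).$$
So \eqref{eq:approx} holds for some $n=(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

Consider a row with index $i\ge m$ in the $l$th unfolding. It lies in a block with $2^p\ge m2^l$, and hence inside a single interval. So it is a polynomial in $j$ of degree less than $n$. There are at most $m$ other rows. The rank is therefore at most $n+m=(1+o(1))n$.
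\end{proof}

\begin{remark}
Estimate \eqref{eq:approx} implies that the Frobenius error is at most $C\varepsilon\|c(t)\|_2$, where $\|c(t)\|_2$ is the norm of the whole sequence and $t\ge1$ in case (A). Indeed, by Proposition~\ref{pr:apriori}, $\|P\|_2\lesssim1\lesssim c_1$ in (A) and (C), and $\|P\|_2\lesssim s^{-3/2}\lesssim\|c\|_2$ in (B). The factor $C$ does not affect the asymptotics of $r(\varepsilon)$.
\end{remark}

\begin{remark}
For steady states, both theorems hold for all real exponents with $0\le\mu-\nu<1$. The substitution $c_k\mapsto k^{\lambda/2}c_k$, $K\mapsto(xy)^{-\lambda/2}K$ preserves the stationary equations and reduces the problem to $\lambda=0$. Estimate \eqref{eq:main} transfers back by \eqref{eq:leib} if $k\ge2n$, and follows from its case $n=0$ if $k<2n$. For $\theta=0$ and $N=\infty$, this is exactly the range in which steady states with a source exist \cite{FLNV}.
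\end{remark}

\section{Verification of sharpness}

We test Theorem~\ref{th:rank} on an exact solution. For $K\equiv2$, $\theta=0$ and $N=\infty$, problem (C) is solved by \cite{review}
$$c_k=\frac{\Gamma(k-1/2)}{2\sqrt\pi\,k!}\sim\frac{k^{-3/2}}{2\sqrt\pi}.$$

\begin{proposition}
Suppose that, for this solution and every $d$, estimate \eqref{eq:approx} can be achieved with QTT-ranks at most $r$. Then $r\ge(1-o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ as $\varepsilon\to0$.
\end{proposition}

\begin{proof}
Let $n>r$ and $n\ge2$. For each $l$ and large $d$, the rows $i=n,\dots,2n-1$ of the $l$th unfolding of $T$ satisfy a linear relation whose largest coefficient has modulus one. Multiply it by $2^{3l/2}$ and let $l\to\infty$ along a subsequence. We obtain numbers $v_i$ with $\max|v_i|=1$ such that
$$\phi(x)=\sum_{i=n}^{2n-1}v_i(i+x)^{-3/2}$$
is $O(\varepsilon)$ on $[0,1]$. Its Taylor coefficients satisfy
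$$n^p\phi_p=\binom{-3/2}p\sum_iv_ii^{-3/2}(n/i)^p,\qquad1\le\Bigl|\binom{-3/2}p\Bigr|\le p+1 .$$
The nodes $n/i$ lie in $(1/2,1]$, and $|n/i-n/i'|\ge|i-i'|/(4n)$. So their Lagrange polynomials have coefficients bounded by $C^n$. It follows that $n^p|\phi_p|\ge C^{-n}$ for some $p<n$.

On $[0,1]$, the Taylor polynomial of degree $2n-1$ differs from $\phi$ by at most $C^nn^{-2n}$. The coefficients of a polynomial of this degree are at most $C^n$ times its maximum on $[0,1]$. Hence $n^{-n}\le C^n(\varepsilon+n^{-2n})$. This gives $\varepsilon\ge(Cn)^{-n}$ once $n$ exceeds an absolute constant $n_0$. Taking $n=\max(r,n_0)+1$ proves the claim.
\end{proof}

\section{Conclusion}

For kernels satisfying \eqref{eq:K}, the solutions of problems (A), (B) and (C) are as smooth in the particle size as a power function, uniformly in time. Their first $2^d$ entries can therefore be stored with $O\bigl(d\,(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))^2\bigr)$ parameters. The entrywise rank bound behind this count cannot be improved for the class as a whole.

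The results concern the existence of accurate QTT representations. They do not bound the ranks of the intermediate iterates of a particular solver. They also do not cover source-free aggregation with $\nu\ge0$, sources or shattering with $\mu-\nu\ge1$ (which includes the ballistic kernel), or time-dependent shattering.

\begin{thebibliography}{99}
\bibitem{review} S. A. Matveev, Generating functions and efficient numerical simulation of aggregation-fragmentation kinetics, arXiv:2606.10785.
\bibitem{Ose09} I. V. Oseledets, Approximation of matrices with logarithmic number of parameters, Doklady Math. 80 (2009).
\bibitem{Kho11} B. N. Khoromskij, $O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional numerical modeling, Constr. Approx. 34 (2011).
\bibitem{Ose11} I. V. Oseledets, Tensor-train decomposition, SIAM J. Sci. Comput. 33 (2011).
\bibitem{Tim} I. Timokhin, Tensorisation in the solution of Smoluchowski type equations, in: Large-Scale Scientific Computing, Springer, 2020.
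\bibitem{MS} S. A. Matveev, M. Smirnov, Estimates for the quantized tensor train ranks for the power functions, arXiv:2404.12230.
\bibitem{Gra} L. Grasedyck, Polynomial approximation in hierarchical Tucker format by vector-tensorization, preprint, 2010.
\bibitem{MRS} C. Marcati, M. Rakhuba, Ch. Schwab, Tensor rank bounds for point singularities in $\mathbb R^3$, arXiv:1912.07996.
\bibitem{Lin} M. Lindsey, Multiscale interpolative construction of quantized tensor trains, arXiv:2311.12554.
\bibitem{MP} G. Menon, R. L. Pego, Dynamical scaling in Smoluchowski's coagulation equations: uniform convergence, arXiv:nlin/0306048.
\bibitem{CMM} J. A. Ca\~nizo, S. Mischler, C. Mouhot, Rate of convergence to self-similarity for Smoluchowski's coagulation equation with constant coefficients, arXiv:0811.1169.
\bibitem{CM} J. A. Ca\~nizo, S. Mischler, Regularity, asymptotic behavior and partial uniqueness for Smoluchowski's coagulation equation, arXiv:0803.1462.
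\bibitem{EMR} M. Escobedo, S. Mischler, M. Rodriguez Ricard, On self-similarity and stationary problem for fragmentation and coagulation models, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 22 (2005).
\bibitem{FLNV} M. A. Ferreira, J. Lukkarinen, A. Nota, J. J. L. Vel\'azquez, Stationary non-equilibrium solutions for coagulation systems, arXiv:1909.10608.
\bibitem{osc} S. A. Matveev, P. L. Krapivsky, A. P. Smirnov, E. E. Tyrtyshnikov, N. V. Brilliantov, Oscillations in aggregation-shattering processes, arXiv:1708.01604.
\bibitem{shat} C. Connaughton, A. Dutta, R. Rajesh, N. Siddharth, O. Zaboronski, Stationary mass distribution and nonlocality in models of coalescence and shattering, arXiv:1710.01875.
\bibitem{McD} D. R. McDonald, On local limit theorem for integer-valued random variables, Theory Probab. Appl. 24 (1979).
\bibitem{DFT} M. Deaconu, N. Fournier, E. Tanr\'e, A pure jump Markov process associated with Smoluchowski's coagulation equation, Ann. Probab. 30 (2002).
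\bibitem{Tsy} A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
\end{thebibliography}

\end{document}
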